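# A Sharp Largest Angle Path Distance Gap for Curved Intersecting Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest angle path distance (LAPD) of Chen, Little and Narayan separates intersecting manifolds by following paths of nearly coplanar simplices. Their gap theorem concerns two linear manifolds and assumes that the denoised simplex graph is connected. We prove a gap theorem for any number of $d$-dimensional manifolds of reach $R$, crossing at angles at least $\Theta$, under arbitrary noise of size $\tau$. After a new denoising step, simplices of size $e$ are at distance $O(\tau/e+e/R)$ within a manifold and at least $\Theta-O(\tau/e+e/R)$ between manifolds. The second bound is deterministic, and the connectivity needed for the first is proved. For $d\ge2$ the smallest admissible scale drops from $(\log n/n)^{1/d}$ to $n^{-1/d}$, and the resulting conditions on noise and sample size are necessary, up to constants, for every algorithm. We also treat manifolds of different dimensions.

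**Keywords:** multi-manifold clustering, path distance, reach, percolation

## 1. Introduction

Many high-dimensional data sets lie close to a union of a few low-dimensional manifolds. Multi-manifold clustering (MMC) asks which manifold produced each of $n$ observations. Proximity answers this question when the manifolds are far apart. When they cross, a method must also use direction.

Several such methods have guarantees. Arias-Castro, Chen and Lerman (2011) measure the flatness of local tuples of points, and resolve intersections in special cases such as perpendicular curves. Arias-Castro, Lerman and Zhang (2017) use local PCA to separate two noisy curved manifolds of equal dimension. Their radius must satisfy $r\gtrsim(\log n/n)^{1/d}$, their constants depend on the angle in an unspecified way, and points within $O(r)$ of the intersection are excluded. García Trillos, He and Li (2023) prove spectral convergence for an angle-constrained graph on noiseless data, and Chen and Li (2026) improve the rates. Aamari and Berenfeld (2024) split a noiseless sample into layers according to dimension.

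Chen, Little and Narayan (2025), henceforth CLN, introduced LAPD as an angular analogue of the path distance of Little, Maggioni and Murphy (2020). Their main theorem considers uniform samples from the $\tau$-tube around two linear manifolds that meet in dimension $d-1$ at angle $\Theta$. It assumes that $\tau/\Theta\vee(\log n/n)^{1/d}\lesssim e\le1$ and that the denoised graph is connected. It asserts a gap, with distances $O(\tau/e)$ within manifolds and at least $\Theta/4$ between them. CLN leave curvature and mixed dimensions open.

This article strengthens that theorem in five ways.

1. Any number of curved manifolds may intersect, in sets of any dimension, and the noise may be adversarial.
2. The bound between manifolds becomes $\Theta-O(\tau/e+e/R)$ and holds for every data set. The coefficient of $\Theta$ is optimal.
3. Connectivity is proved, and the number of manifolds is recovered.
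4. For $d\ge2$ the factor $\log n$ is removed. The admissible range of scales is nonempty, up to constants, exactly when clustering is possible in the worst case.
5. At the logarithmic scale, the manifolds may have different dimensions.

We know of no earlier guarantee for curved intersecting manifolds of equal dimension with the fourth property.

We keep the metric of CLN but replace their denoising rule. Proposition 5 shows that some change is needed even for planes. The new rule rests on the pigeonhole principle. If at most $\mu$ manifolds pass near a simplex, and its plane passes close to $\mu d+1$ samples in general position, then $d+1$ of those samples come from one manifold. The plane is therefore nearly tangent to that manifold.

Several ingredients are borrowed. Testing tuples for flatness, and treating dimensions one at a time, go back at least to Arias-Castro, Chen and Lerman (2011). Our use of two thresholds resembles the hysteresis of Canny (1986). Global connectivity uses a standard block and contour argument (Kesten, 1982; Penrose, 2003), and the sample size lower bound uses a hypercube argument of Assouad type.

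Section 2 gives the model and Section 3 the method. Section 4 states the results and Section 5 concludes. Proofs are in the appendices.

## 2. Problem Setup and Method Overview

Each of $\mathcal M_1,\dots,\mathcal M_m\subset\mathbb R^D$ is either an affine $d$-plane or a smooth, compact, connected $d$-manifold without boundary and with reach at least $R$. If all are planes we may take $R=\infty$. Pieces with boundary are modelled by sampling only part of $\mathcal M_j$.

The clean samples and labels $(z_i,\ell_i)$, $i\in[n]$, are i.i.d. with $z_i\in\mathcal M_{\ell_i}$. We observe points $x_i$ with $\|x_i-z_i\|\le\tau$. These may be chosen by an adversary who sees the whole clean sample. The scale of the simplices is denoted $e$.

For subspaces with $\dim V\le\dim V'$, let $\angle(V,V')$ be the largest angle between a nonzero vector of $V$ and the subspace $V'$. On subspaces of equal dimension this is a metric.

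**Assumption 1 (Angle and multiplicity).** There are $\Theta\in(0,\pi/2]$ and $s\in(0,\infty]$ such that $\angle(T_z\mathcal M_i,T_{z'}\mathcal M_j)\ge\Theta$ whenever $i\ne j$, $z\in\mathcal M_i$, $z'\in\mathcal M_j$ and $\|z-z'\|\le s$. No ball of radius $2e$ meets more than $\mu$ of the manifolds.

One may always take $\mu=m$. Planes at angle $\Theta$ have $s=\infty$. If compact manifolds meet at angles greater than $\Theta$ at all common points, then some $s>0$ works by compactness.

Write $\operatorname{Exp}_z$ for the exponential map and fix $\rho>0$. A *step* in $\mathcal M_j$ goes from $z$ to $\operatorname{Exp}_z(u)$, where $\|u\|\le R/8$ and
$$\mathbb P(\ell_1=j,\ z_1\in A)\ge\rho\operatorname{vol}(A)\quad\text{for all Borel }A\subset\mathcal M_j\cap B(z,2\|u\|+30e).$$
If $d=1$ we also require $\|u\|\le e$.

**Assumption 2 (Sampling).** There are Borel sets $\Omega_j\subset\mathcal M_j$ such that any two points of $\Omega_j$ are joined by a nonempty chain of at most $K$ steps. Call sample $i$ *interior* if, for every $j$ with $\operatorname{dist}(z_i,\mathcal M_j)\le\Theta e$, the point of $\mathcal M_j$ nearest to $z_i$ lies in $\Omega_j$. For some $p>0$,
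$$\mathbb P(\text{interior},\ \ell_1=j)\ge p\ \text{ for all }j,\qquad \mathbb P(\text{not interior})\le p/4.$$

Two cases are of main interest.

- **Compact manifolds with density at least $\rho$.** Take $\Omega_j=\mathcal M_j$, so that all samples are interior. If $L$ bounds the geodesic diameters, then $K=\lceil8L/R\rceil$ works for $d\ge2$. For curves and $e\le R/8$, take $K=\lceil L/e\rceil$.
- **Convex flat pieces**, such as the hypercubes of CLN. Obtain $\Omega_j$ by removing a thin fixed boundary layer. Then $K=O(1)$ for $d\ge2$ and small $e$.

Uniform sampling from a union of tubes fits the model. Choose $\ell_i$ uniformly among the tubes containing $x_i$, and let $z_i$ be the nearest point of that piece.

The method forms simplices of size $e$ and discards those whose plane is not supported by nearby samples. It groups the rest by LAPD, discards small groups, and labels the samples by a vote.

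## 3. Methodology

### 3.1 Construction of Simplices

Let $V_0$ be the volume of the regular $d$-simplex with unit edges, and fix $r_0\in(0,1)$. By continuity there is $q_0\in[1/2,1)$ such that every $d$-simplex with edge lengths in $[q_0,1/q_0]$ has volume at least $r_0V_0$ and facets of circumradius at most $3/4$. Fix $q\in[q_0,1)$.

A set of $d+1$ samples is a *valid simplex* if its edge lengths lie in $[e,e/q]$ and its volume is at least $r_0V_0e^d$. Let $S$ be the set of all valid simplices. This is the family used by CLN when their cap $B$ on the number of neighbors does not bind.

Constants $c,C,C_k$, and those implied by $\lesssim$, depend only on $d,\mu,q,r_0$ unless stated otherwise. They do not depend on $D$ or $\Theta$.

### 3.2 Weighted Graph and LAPD

Let $\Delta,\Delta'\in S$ share a facet, with dihedral angle $\theta$. CLN use two graphs. The *one-sided* graph links $\Delta,\Delta'$ with weight $\pi-\theta$ when $\theta\ge\pi/2$. The *two-sided* graph always links them, with weight $\min\{\theta,\pi-\theta\}$.

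In both graphs the weight of a link equals $\angle(\Delta,\Delta')$, the angle between the direction spaces of the simplices. Our guarantees hold for both.

**Definition 1 (LAPD).** The LAPD between two simplices is the minimum, over paths joining them, of the largest weight on the path. It is infinite if there is no path. Let $S(\mathcal M_j)$ be the set of *pure* simplices of $\mathcal M_j$, whose vertices all lie within $\tau$ of $\mathcal M_j$. Then wLAPD is the largest LAPD between pure simplices of the same manifold, and bLAPD is the smallest LAPD between pure simplices of different manifolds.

Simplices that are pure in the sense of CLN are pure in this sense. Below, wLAPD and bLAPD are always computed after denoising.

### 3.3 Denoising and Clustering

The *thickness* of points $y_0,\dots,y_d$ is
$$\min\Big\{\Big\|\sum_k a_ky_k\Big\|:\ \sum_k a_k=0,\ \sum_k|a_k|=1\Big\}.$$
It is positive exactly when the points are affinely independent.

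Fix a set $Y$ of $\mu d+1$ points in $B(0,1/2)\subset\mathbb R^d$, any $d+1$ of which are affinely independent. Points on the moment curve will do. Let $2\sigma$ be the least thickness of $d+1$ points of $Y$.

**Definition 2 (Defect).** Let $\Delta\in S$ have centroid $b$. A *witness set* consists of $\mu d+1$ samples in $B(b,e)$, any $d+1$ of which have thickness at least $\sigma e$. Put
$$\operatorname{def}(\Delta)=\min_{\text{witness sets }W}\ \max_{y\in W}\ \operatorname{dist}(y,\operatorname{aff}\Delta)/e,$$
with $\operatorname{def}(\Delta)=\infty$ if there is no witness set.

**Definition 3 (Denoised simplices).** Given $\eta$ and $\kappa$, let $S_\eta=\{\Delta\in S:\operatorname{def}(\Delta)\le\eta\}$.

- A *class* is a connected component of $S_\eta$ under links of weight at most $\eta$.
- A simplex is *firm* if its defect is at most $\eta/\Lambda$, where the constant $\Lambda$ is fixed in Appendix B.
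- The *support* of a class is the set of vertices of its firm simplices.

The set $S_{\rm dns}$ is the union of the classes whose support contains at least $\kappa$ samples.

Each sample is assigned to the most frequent class among the simplices of $S_{\rm dns}$ containing it. A sample in no such simplex is left unlabelled.

## 4. Main Results

Put
$$\varepsilon=\frac\tau e+\frac eR,\qquad N=\rho ne^d .$$
For a sufficiently large constant $C_0$, we choose the threshold so that
$$C_0\,\varepsilon\le\eta\le C_0^{-1}\min\{\Theta,\ s/e\}.\tag{1}$$
The first result controls distances within a manifold.

**Theorem 4 (wLAPD upper bound).** *Suppose Assumptions 1 and 2 and condition (1) hold, and let $\kappa=pn/2$. With probability at least*
$$1-CKp^{-1}\exp(-cN)-(m+1)\exp(-cpn),$$
*the following statements hold.*

*(a) $S_{\rm dns}$ consists of exactly $m$ classes $\mathcal C_1,\dots,\mathcal C_m$.*

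*(b) The set $S(\mathcal M_j)\cap S_{\rm dns}$ is nonempty and contained in $\mathcal C_j$. In particular $\mathrm{wLAPD}\le\eta$.*

*(c) With at most $n\exp(-cN)$ exceptions, each interior sample $x_i$ is a vertex of a simplex of $\mathcal C_{\ell_i}$.*

The proof is in Appendix B.

We turn to distances between manifolds. CLN keep a simplex when at least $\kappa$ simplices lie within LAPD $\eta$ of it, where $\kappa\asymp ne^d$ and $\eta\asymp(ne^d)^{-1}$. Call this the *counting rule*. It has two limitations in their own model.

**Proposition 5 (Limits of the counting rule).** *Sample uniformly from the $\tau$-tube around two fixed flat pieces and apply the counting rule to $S$.*

*(a) Take two perpendicular squares crossing in $\mathbb R^3$, with $\tau=0$, the two-sided graph, and $ne^2\asymp\log n$. Then $\mathrm{bLAPD}\to0$ in probability.*

*(b) Let $\tau>0$ be fixed, $D\ge2d+3$ and $\tau\lesssim e\le1$. For either graph, all simplices are deleted with probability tending to one.*

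The proof is in Appendix C.

Part (a) shows that the bound $\mathrm{bLAPD}\ge\Theta/4$ stated by CLN can fail when $B$ does not bind. Their argument passes from $\kappa$ close simplices to a path through about $\kappa$ distinct samples. However, about $\kappa^{1/(d+1)}$ samples near each vertex already produce $\kappa$ close simplices. The proposition does not concern their experiments, where $\eta$ is chosen from the data.

Definition 3 gives a bound that needs no sampling assumption.

**Theorem 6 (bLAPD lower bound with denoising).** *Suppose Assumption 1 and condition (1) hold. For every data set within $\tau$ of the manifolds, each simplex of $S_\eta$ has a* type *$j\in[m]$ with these properties.*

*(a) The vertices of a simplex of type $j$ lie within $C_1\eta e$ of $\mathcal M_j$.*

*(b) Pure simplices of $\mathcal M_j$ have type $j$.*

*(c) Every link between different types has weight at least $\Theta-2C_1\eta$, which exceeds $\eta$.*

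*Consequently $\mathrm{bLAPD}\ge\Theta-2C_1\eta$. For two planes at angle exactly $\Theta$, bLAPD is at most $\Theta+2C_1\eta$ whenever it is finite.*

The proof is in Appendix A. Combining the two bounds gives the main theorem.

**Theorem 7 (LAPD gap).** *Suppose Assumptions 1 and 2 hold. Let $\alpha\in(0,1/2)$, $n\gtrsim p^{-1}\log(m/\alpha)$, $\tau+e^2/R\lesssim s$, and*
$$\frac\tau\Theta\ \vee\ \Big(\frac{\log(K/(p\alpha))}{\rho n}\Big)^{1/d}\ \lesssim\ e\ \lesssim\ \Theta R,\tag{2}$$
*all with suitable constants. Take $\eta=C_0\varepsilon$ and $\kappa=pn/2$. With probability at least $1-\alpha$ there are exactly $m$ classes, and*
$$\mathrm{wLAPD}\ \le\ C\Big(\frac\tau e+\frac eR\Big)\ <\ \Theta-C\Big(\frac\tau e+\frac eR\Big)\ \le\ \mathrm{bLAPD}.$$
*Moreover, at most $n\exp(-cN)$ interior samples are unlabelled, and every wrongly labelled sample lies within $C(\tau+e^2/R)$ of the manifold to which it is assigned.*

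**Proof.** The hypotheses give $C_0^2\varepsilon\le\min\{\Theta,s/e\}$, which is (1). They also make the failure probability in Theorem 4 at most $\alpha$. That theorem gives the number of classes, the bound on wLAPD and the number of unlabelled samples. Theorem 6 gives the bound on bLAPD. By Theorem 6(b,c), every simplex of $\mathcal C_j$ has type $j$, so the last claim follows from Theorem 6(a). ∎

Taking $R=\infty$ and $\alpha=n^{-(d+1)}$ gives the lower scale and the probability stated by CLN. For $d\ge2$, the number $K$ is bounded in both examples of Section 2. A large constant value of $ne^d$ then gives any fixed confidence. The confidence tends to one if $ne^d\to\infty$, however slowly.

For fixed $K,p,\alpha$, the range (2) is nonempty when
$$\tau\lesssim\Theta^2R\qquad\text{and}\qquad\rho n(\Theta R)^d\gtrsim1.$$
Neither condition can be weakened by more than a constant.

**Theorem 8 (Necessity).** *Let $D\ge3(d+1)$, $n\ge4$ and $\Theta\le c$. Consider all models with two compact manifolds of reach at least $1/3$ and geodesic diameter at most $C$, with densities in $[c,C]$, satisfying Assumption 1 with $s=\Theta/12$. For every algorithm, the worst-case expected fraction of wrong labels, up to permutation, is*

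*(a) at least $1/4$ if $\tau\ge C\Theta^2$;*

*(b) at least $c\exp(-Cn\Theta^d)-1/(4n)$, even if $\tau=0$.*

The proof is in Appendix D. Part (a) uses the freedom to choose the bounded noise. We do not claim it for uniform noise.

Finally, let the manifolds have unknown dimensions $d_j\in[d]$. For $k=d,d-1,\dots,1$, apply Definition 3 with $\kappa=1$ to the $k$-simplices on the remaining samples. Assign each sample that lies in a support to one such class, and remove it. The constants, including $q_0$, are chosen to serve all $k\le d$.

**Theorem 9 (Mixed dimensions).** *Let each $\mathcal M_j$ be compact, with sampling density at least $\rho_j$. Suppose that (1) holds, and that Assumption 1 holds with its angle condition imposed whenever $d_i\le d_j$. Put $N=n\min_j\rho_je^{d_j}$.*

*With probability at least $1-Cn\exp(-cN)$, each stage $k$ returns one class for each $k$-dimensional manifold and no others, with $\mathrm{wLAPD}\le\eta$ and $\mathrm{bLAPD}\ge\Theta-2C_1\eta$ among these manifolds. Every sample is labelled and lies within $C_1\eta e$ of the manifold to which it is assigned.*

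The proof is in Appendix E.

## 5. Conclusion

A bounded number of witnesses forces a simplex to be nearly tangent to one manifold. This makes separation deterministic, and randomness is needed only for connectivity. The resulting LAPD gap tolerates curvature and bounded noise, under conditions that are optimal up to constants for $d\ge2$.

The method has a computational cost. It uses all valid simplices, and exhaustive search for witnesses takes time polynomial in the local sample size, with degree $\mu d+1$. We report no experiments. Proving connectivity under a small neighbor cap $B$ remains open.

## Appendix A. Proof of Theorem 6

In Appendices A, B and E we rescale so that $e=1$. Then $\tau\le\varepsilon$, $1/R\le\varepsilon$, and $N=\rho n$. Constants are chosen in the order $C_1,\delta,C_2,\Lambda,C_0$.

We use three facts about a manifold $\mathcal M$ of reach at least $R$. They are trivial for planes.

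- **(R1)** For $z,z'\in\mathcal M$, $\operatorname{dist}(z',z+T_z\mathcal M)\le\|z-z'\|^2/(2R)$. Conversely, this inequality implies reach at least $R$ (Federer, 1959, Theorem 4.18).
- **(R2)** If $\|z-z'\|\le R/2$, the geodesic distance is at most $2\|z-z'\|$ (Niyogi, Smale and Weinberger, 2008, Proposition 6.3). Also $\angle(T_z\mathcal M,T_{z'}\mathcal M)\le2\|z-z'\|/R$ (Boissonnat, Lieutier and Wintraecken, 2019).
- **(R3)** For $\|u\|\le R/4$, $\operatorname{Exp}_z(u)=z+u+g(u)$, where $g(0)=0$ and $\|dg(u)\|\le5\|u\|/(4R)$ (Aamari and Levrard, 2019, Lemma 1).

Thus $\|g(u)\|\le\|u\|^2/R$, and on this ball $\operatorname{Exp}_z$ changes distances by factors in $[11/16,21/16]$. For $r\le R/8$, the set $\mathcal M\cap B(z,r)$ has volume between $cr^d$ and $Cr^d$.

**Lemma 10.** *Moving each of $y_0,\dots,y_d$ by at most $h$ changes their thickness by at most $h$. If they have thickness at least $t>0$ and lie within $h$ of an affine plane with direction space $T$, then every unit vector parallel to their affine hull is within $h/t$ of $T$.*

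**Proof.** The first claim is the triangle inequality. For the second, write the unit vector as $\sum a_ky_k$ with $\sum a_k=0$. Then $\sum|a_k|\le1/t$, so its component normal to $T$ has length at most $h/t$. ∎

By compactness of the set of admissible shapes, valid simplices have thickness at least $c$.

**Lemma 11.** *There is $C_1\ge1$ with the following property. Let $\varepsilon\le\omega\le1/C_1$ and $\Delta\in S$. If $\operatorname{def}(\Delta)\le\omega$, there is $j$ such that every vertex $x$ of $\Delta$ has a point $z\in\mathcal M_j$ with*
$$\|x-z\|\le C_1\omega,\qquad\angle(\Delta,T_z\mathcal M_j)\le C_1\omega.\tag{3}$$
*If $\Delta\in S(\mathcal M_j)$, then (3) holds for that $j$, whatever the defect.*

**Proof.** Take a witness set attaining the defect. Its clean points lie in a ball of radius $2$, so they carry at most $\mu$ labels. Some $d+1$ witnesses therefore share a label $j$.

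Let $z^*$ be the clean point of one of them and put $H=z^*+T_{z^*}\mathcal M_j$. By (R1), these $d+1$ witnesses lie within $\tau+8/R\le9\omega$ of $H$. Their projections onto $\operatorname{aff}\Delta$ lie within $10\omega$ of $H$. The projections have thickness at least $\sigma-\omega\ge\sigma/2$, so they span $\operatorname{aff}\Delta$. Lemma 10 gives
$$\sin\angle(\Delta,T_{z^*}\mathcal M_j)\le20\omega/\sigma.$$

A vertex $x$ lies in $\operatorname{aff}\Delta$ at bounded distance from these projections. Hence it is within $C\omega$ of a point $z^*+u\in H$ with $\|u\|\le C$. By (R2) and (R3), the point $z=\operatorname{Exp}_{z^*}(u)$ satisfies (3).

If $\Delta\in S(\mathcal M_j)$, choose $z\in\mathcal M_j$ within $\tau$ of $x$. By (R1), all vertices lie within $C\varepsilon$ of $z+T_z\mathcal M_j$, and Lemma 10 applies. ∎

**Proof of Theorem 6.** Apply Lemma 11 with $\omega=\eta$. Suppose that $\Delta,\Delta'\in S_\eta$ share a vertex and satisfy (3) for indices $i\ne j$. The shared vertex gives points of $\mathcal M_i$ and $\mathcal M_j$ at distance at most $2C_1\eta\le s$. By Assumption 1 and the triangle inequality,
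$$\angle(\Delta,\Delta')\ge\Theta-2C_1\eta>\eta .$$
Taking $\Delta=\Delta'$ shows that the index in (3) is unique. Call it the type. Statements (a), (b) and (c) follow.

A path between pure simplices of different manifolds changes type at some link, which proves the lower bound. For two planes at angle $\Theta$, (3) bounds every weight by $\Theta+2C_1\eta$. ∎

## Appendix B. Proof of Theorem 4

Let $\delta>0$ be a small constant. Call $z\in\mathcal M_j$ *covered* if every point of $\mathcal M_j\cap B(z,20)$ is within $\delta$ of a clean sample with label $j$.

Let $z$ be covered and put $H=z+T_z\mathcal M_j$. By (R1) and (R3), when $\varepsilon$ is small each $y\in H\cap B(z,20)$ has an observed sample $\hat y$ with label $j$ such that
$$\|\hat y-y\|\le2\delta,\qquad\operatorname{dist}(\hat y,H)\le C\varepsilon.\tag{4}$$

Let $\mathcal N_j(z,\omega)$ be the set of valid simplices whose vertices lie in $B(z,5)$ and within $\omega$ of $H$. Write $[1,1/q]=[\lambda-\gamma,\lambda+\gamma]$, so that $1<\lambda\le3/2$.

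### B.1 Local connectivity

**Lemma 12.** *There are $\delta$ and $C_2\ge1$ with the following property. If $z\in\mathcal M_j$ is covered and $\varepsilon\le\omega\le1/C_2$, then any $\Delta,\Delta'\in\mathcal N_j(z,\omega)$ are joined in the one-sided graph by a path whose weights and defects, including the defects of its endpoints, are at most $C_2\omega$.*

**Proof.** We build a path of simplices in $H$ and then move it onto the samples. A *flip* replaces one vertex of a simplex in $H$ by a point on the other side of the opposite facet. Its dihedral angle is $\pi$.

*Step 1: reaching a regular simplex.* Project $\Delta$ onto $H$. The projected edge lengths lie in $[1-2\omega,1/q]\subset[q_0,1/q_0]$. Each facet has circumradius at most $3/4<\lambda$. We can therefore flip any vertex to a point at distance exactly $\lambda$ from all the other vertices, and the edge lengths remain in $[q_0,1/q_0]$. Flipping the $d+1$ original vertices in turn produces a regular simplex of side $\lambda$ in $B(z,8)$. Do the same for $\Delta'$.

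*Step 2: joining the regular simplices.* A regular simplex has a reflection symmetry. Hence an orientation-preserving isometry of $H$ carries the first regular simplex onto the second. Realize it by a continuous rigid motion in which the centroid follows a segment.

Divide the motion into stages in which each vertex moves by at most $\gamma/4$, and by less than the least height of any simplex with edge lengths in $[q_0,1/q_0]$. Within a stage, move the vertices one at a time.

A move from $F\cup\{y\}$ to $F\cup\{y'\}$ keeps the vertex on the same side of $F$. It is therefore achieved by the two flips
$$F\cup\{y\}\ \to\ F\cup\{y^*\}\ \to\ F\cup\{y'\},$$
where $y^*$ is the mirror image of $y$ in $\operatorname{aff}F$.

We now have a path of flips in $H\cap B(z,12)$ between the two projections. Every edge on it either is a projected edge of $\Delta$ or $\Delta'$, or has length within $\gamma/4$ of $\lambda$.

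*Step 3: moving onto the samples.* Restore the projected vertices to their original positions, and replace every other vertex $y$ by $\hat y$. Each vertex moves by at most $2\delta$, provided $1/C_2\le2\delta$.

The edges of $\Delta$ and $\Delta'$ recover their valid lengths. All other lengths lie within $\gamma/4+4\delta\le\gamma$ of $\lambda$. So all the simplices are valid, by the choice of $q_0$.

The possible shapes of a flip form a compact family of nondegenerate configurations of $d+2$ points. For small $\delta$, all dihedral angles therefore remain above $\pi/2$. This choice does not depend on $D$, because a dihedral angle is a continuous function of the pairwise distances.

All vertices lie within $C\omega$ of $H$. By Lemma 10, every simplex makes an angle at most $C\omega$ with $H$. Hence all weights are at most $C\omega$.

*Step 4: defects.* Let $\Gamma$ be a simplex on the path, with centroid $b$. Place a copy of $Y$ in $H$, centered at the projection of $b$, and apply (4) to its points. The resulting samples lie within $1/2+2\delta+C\omega\le1$ of $b$. Any $d+1$ of them have thickness at least $2\sigma-2\delta\ge\sigma$. They thus form a witness set.

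These samples and $b$ lie within $C\omega$ of $H$, and $\angle(\Gamma,H)\le C\omega$. Hence the samples lie within $C\omega$ of $\operatorname{aff}\Gamma$. ∎

### B.2 Global connectivity

For $z,z'\in\mathcal M_j$, write $z\sim z'$ if some sequence of covered points of $\mathcal M_j$ starts at $z$, ends at $z'$, and has consecutive distances at most $2$.

**Lemma 13.** *If a step goes from $z$ to $z'$, then $\mathbb P(z\not\sim z')\le C\exp(-cN)$.*

**Proof.** We may assume $N$ exceeds a large constant. Write $z'=\operatorname{Exp}_z(u)$.

Consider $k$ points of $\mathcal M_j\cap B(z,2\|u\|)$ at mutual distances above $50$. For each such point $y$, choose a $\delta/2$-net of $\mathcal M_j\cap B(y,20)$ with at most $C$ elements. If $y$ is uncovered, the $\delta/2$-ball about some net point contains no clean sample with label $j$. Each such ball has probability at least $c\rho$, and balls belonging to different points $y$ are disjoint. A union bound over the choices of balls gives
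$$\mathbb P(\text{all $k$ points are uncovered})\le\big(C\exp(-cN)\big)^k.\tag{5}$$
If $\|u\|\le1$, it suffices that $z$ and $z'$ are covered, and (5) with $k=1$ finishes the proof.

Otherwise $d\ge2$. Put $L=\lceil\|u\|\rceil$ and $a=u/L$. Choose a tangent vector $a'\perp a$ of the same length, which lies in $(1/2,1]$. Call a site $(k,k')\in\{0,\dots,L\}^2$ *open* if $\operatorname{Exp}_z(ka+k'a')$ is covered.

By (R3), neighboring sites have images at distance at most $2$, and sites at distance $t$ have images at distance at least $t/3$. Any $t$ sites thus include at least $ct$ whose images are more than $50$ apart.

If $z\not\sim z'$, no open path joins $(0,0)$ to $(L,0)$. By planar duality (Kesten, 1982, Chapter 2), a self-avoiding path of closed sites, with diagonal moves allowed, joins the bottom side of the square to one of the other three sides. If it starts at $(k,0)$, it has at least $t=1+\min\{k,L-k\}$ sites. For each $t$ there are at most two starting sites, and from each there are at most $8^t$ paths with $t$ sites. By (5),
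$$\mathbb P(z\not\sim z')\le\sum_{t\ge1}2\cdot8^t\big(C\exp(-cN)\big)^{ct}\le C\exp(-c'N).\qquad∎$$

### B.3 Completion of the proof

Set $\Lambda=C_2(C_1+8)$, and take $C_0\ge14C_2\Lambda$ sufficiently large.

*The classes $\mathcal C_j(z)$.* Let $z\in\mathcal M_j$ be covered. Apply (4) to a regular simplex of side $\lambda$ in $H$ with a vertex at $z$. This gives a valid pure simplex $\Delta_z\subset B(z,2)$. If $z=z_i$ and $\ell_i=j$, we may take $x_i$ as a vertex.

By (R1), $\Delta_z\in\mathcal N_j(z',14\varepsilon)$ for all $z'\in\mathcal M_j\cap B(z,2)$. By Lemma 12, its defect is at most $14C_2\varepsilon\le\eta/\Lambda$, so it is firm.

Lemma 12 also shows that $\mathcal N_j(z,\eta/C_2)$ lies in a single class, which we call $\mathcal C_j(z)$. This class contains $\Delta_z$, so it has type $j$ by Theorem 6. If $z'$ is covered and $\|z-z'\|\le2$, then $\Delta_z$ also lies in $\mathcal C_j(z')$. Therefore
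$$z\sim z'\quad\Longrightarrow\quad\mathcal C_j(z)=\mathcal C_j(z').\tag{6}$$

*Good samples.* Fix $o_j\in\Omega_j$, and let $\pi_j$ denote nearest-point projection onto $\mathcal M_j$. Call sample $i$ *good* if it is interior and $\pi_j(z_i)\sim o_j$ for every $j$ with $\operatorname{dist}(z_i,\mathcal M_j)\le\Theta$. There are at most $\mu$ such $j$.

Condition on $(z_i,\ell_i)$, and apply Lemma 13 to the other $n-1$ samples along each step of a chain. The probability that sample $i$ is interior but not good is at most $CK\exp(-cN)$. By the Markov and Chernoff inequalities, after decreasing $c$, the following hold with the probability stated in the theorem.

- Fewer than $(pn/8)\exp(-cN)$ interior samples are not good.
- At most $3pn/8$ samples are not interior.
- Each label has at least $3pn/4$ interior samples.

On this event each label has more than $\kappa$ good samples, and fewer than $\kappa$ samples in total are not good. In particular each $o_j$ is covered. Put $\mathcal C_j=\mathcal C_j(o_j)$. These classes are distinct because their types differ.

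By (6), a good sample with label $j$ is a vertex of a firm simplex of $\mathcal C_j$. Hence every $\mathcal C_j$ survives denoising, and (c) holds.

*No other class survives.* Let a firm simplex $\Delta$ of type $j$ have a good vertex $x_i$. By Lemma 11 with $\omega=\eta/\Lambda$ and the uniqueness of types, its vertices lie within $C_1\eta/\Lambda$ of $\mathcal M_j$. Thus $\operatorname{dist}(z_i,\mathcal M_j)\le2\eta\le\Theta$, and so $z=\pi_j(z_i)$ satisfies $z\sim o_j$.

The vertices of $\Delta$ lie in $B(z,3)$. By (R1), their distances from $z+T_z\mathcal M_j$ are at most
$$C_1\eta/\Lambda+8\varepsilon\le\eta/C_2 .$$
Hence $\Delta\in\mathcal N_j(z,\eta/C_2)\subset\mathcal C_j$. The support of any other class therefore contains no good sample, and that class is deleted. This proves (a).

Surviving pure simplices of $\mathcal M_j$ have type $j$, so they lie in $\mathcal C_j$. This proves (b). ∎

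## Appendix C. Proof of Proposition 5

Constants here may depend on the fixed model and on the constants in the counting rule.

**(a)** Let the squares be centered at the origin in the first two coordinate planes $\{x^{(3)}=0\}$ and $\{x^{(2)}=0\}$. Measure lengths in units of $e$, so that the expected number of samples per unit area is of order $\log n$. With $\lambda=(1+1/q)/2$, the points
$$(\pm\lambda/2,\ v,\ 0),\qquad(0,0,w),\qquad\text{where }v^2+w^2=3\lambda^2/4,$$
form an equilateral triangle of side $\lambda$ with vertices on the squares. As $(v,w)$ traverses a quarter circle, the triangle turns from the first square into the second. Add a translation within the relevant square at each end, so that the first and last triangles miss the intersection.

Fix $\zeta>0$ and discretize this motion, moving one vertex at a time. We obtain a finite path of triangles with edge lengths in $(1,1/q)$ and consecutive angles at most $\zeta$. Let $P$ be its vertex set, which does not depend on $n$.

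Put $k=\lceil\kappa^{1/3}\rceil+1$. Suppose that every point of $P$ has at least $k$ samples within distance $c\eta$, for a small constant $c$. For large $n$, each triangle then has at least $k^3>\kappa$ valid copies on the samples. Two copies that differ in one vertex are linked with weight at most $\eta$. All copies therefore survive the counting rule. Choosing one sample for each point of $P$ gives $\mathrm{bLAPD}\le\zeta+\eta$.

It remains to find this pattern in the data. First take a Poisson sample of mean size $n/2$. The small balls contain independent Poisson numbers of points, with means of order $\eta^2\log n\asymp1/\log n$. The pattern thus has probability at least
$$\exp\big(-C_\zeta(\log n)^{1/3}\log\log n\big)=n^{-o(1)}.$$
There are $n^{1/2-o(1)}$ disjoint translates of the pattern along the intersection, and they occur independently. So one occurs with probability tending to one. The Poisson sample can be coupled to lie inside the sample of size $n$ with probability tending to one, and adding points preserves the pattern. Since $\zeta$ is arbitrary, (a) follows.

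**(b)** Here $\eta=O(1/n)$ and $\kappa\to\infty$, so a surviving simplex must have a link of weight at most $\eta$. Such a link between $F\cup\{x\}$ and $F\cup\{y\}$ places $y$ within $\eta/q$ of $\operatorname{aff}(F\cup\{x\})$.

The sampling law has bounded density and bounded support in $\mathbb R^D$. Given the other $d+1$ points, this event has probability $O(\eta^{D-d})$. The expected number of such links is therefore $O(n^{d+2-(D-d)})=O(1/n)$. ∎

## Appendix D. Proof of Theorem 8

*Construction.* Let $\Sigma$ be the unit sphere in $\mathbb R^{d+1}$, and let $r$ be small. Choose at least $cr^{-d}$ disjoint balls $B(w_k,2r)$ with $w_k\in\Sigma$. Let $\psi$ be smooth, equal to $1$ on $B(0,1)$, and supported in $B(0,2)$. For bits $b_k\in\{0,1\}$, define $G:\mathbb R^{d+1}\to\mathbb C^{d+1}$ by
$$G(y)=c_1r^2\exp\Big(\mathrm i\pi\sum_kb_k\,\psi\big(\tfrac{y-w_k}r\big)\Big)\Big(\exp(\mathrm i\nu y^{(a)}/r)\Big)_{a=1}^{d+1},$$
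where $\nu=1+\pi\sqrt{d+1}\,\|\nabla\psi\|_\infty$. The choice of $\nu$ gives $\|dG(y)v\|\ge c_1r\|v\|$ for all $v$. Choose $c_1$ so small that $\|dG\|\le1$ and $\|d^2G\|\le1$. Put
$$\mathcal M_\pm=\{(y,\pm G(y)):y\in\Sigma\}.$$
Draw $y_i$ uniformly from $\Sigma$ and the labels as independent fair signs. The bounds on density and diameter follow from $\|dG\|\le1$.

*Reach.* For $y,y'\in\Sigma$, let $v$ be the component of $y'-y$ tangent at $y$. Then $\|y'-y-v\|=\|y'-y\|^2/2$. Taylor's formula gives $\|G(y')-G(y)-dG(y)v\|\le\|y'-y\|^2$. By (R1), both manifolds have reach at least $1/3$.

*Angle.* Write $A=dG(y)$. For tangent vectors $v,v'$, since $\|A\|\le1$,
$$\|(v,Av)-(v',-Av')\|^2\ge\|A(v-v')\|^2+\|A(v+v')\|^2\ge2\|Av\|^2.$$
Also $\|(v,Av)\|^2\le2\|v\|^2$. The tangent spaces at $(y,G(y))$ and $(y,-G(y))$ therefore make an angle at least $c_1r$.

These two points are at distance at most $Cr^2$. By (R2), any points of $\mathcal M_+$ and $\mathcal M_-$ within distance $s$ have tangent angle at least $c_1r-6(s+Cr^2)$. Take $r=2\Theta/c_1$ and $s=\Theta/12$. For small $\Theta$, this angle is at least $\Theta$.

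*Unpredictable labels.* Suppose that, given the data, $I$ of the labels are independent fair signs. Even after the better permutation, an algorithm makes on average at least
$$\mathbb E\min\{Z,I-Z\}\ge\frac{I-\sqrt I}2\ge\frac{I-1}4,\qquad Z\sim\mathrm{Bin}(I,\tfrac12),\tag{7}$$
errors.

**(a)** If $\tau\ge C\Theta^2\ge\|G\|_\infty$, the noise can move each sample to $(y_i,0)$. The labels are then independent of the data. The first bound in (7) with $I=n\ge4$ proves the claim.

**(b)** Let the $b_k$ be independent fair bits. Call sample $i$ *isolated* if $y_i\in B(w_k,r)$ for some $k$ and no other $y_{i'}$ lies in $B(w_k,2r)$. Changing both $b_k$ and the label of this sample preserves the data and the joint law. Hence, given the data, the labels of the isolated samples are independent fair signs. Their expected number is at least
$$cn(1-Cr^d)^{n-1}\ge cn\exp(-C'n\Theta^d).$$
Now (7) bounds the risk averaged over the bits, and hence the worst-case risk. ∎

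## Appendix E. Proof of Theorem 9

**Lemma 14.** *Let $i\ne j$, $d_i\le d_j$, $z\in\mathcal M_i$, and $\varepsilon\le t\le\min\{s,1\}$, with $\varepsilon$ small. The points of $\mathcal M_i\cap B(z,1)$ within $t$ of $\mathcal M_j$ form a set of volume at most $Ct/\Theta$.*

**Proof.** Suppose $y$ is such a point, and choose $y'\in\mathcal M_j$ within $t$ of it. Let $Q$ be the orthogonal projection onto $(T_{y'}\mathcal M_j)^\perp$.

By (R2), any other such point is $w=\operatorname{Exp}_y(u)$ with $\|u\|\le4$. By (R1) for $\mathcal M_j$, we have $\|Q(w-y)\|\le2t+8\varepsilon$. Then (R3) gives $\|Qu\|\le26t$.

By Assumption 1, the restriction of $Q$ to $T_y\mathcal M_i$ has norm at least $\sin\Theta$. Thus $u$ lies in a slab of width $Ct/\Theta$ inside the ball of radius $4$. Since $\operatorname{Exp}_y$ is $2$-Lipschitz there, the claim follows. ∎

Put $t=(C_1+1)\eta$. Call a sample *clear* if its clean point is farther than $t$ from every manifold of higher dimension than its own. At most $\mu$ manifolds come within $t$ of a given unit ball. For large $C_0$, Lemma 14 therefore shows that clear positions fill at least half the volume of each $\delta/2$-ball of each manifold.

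The manifolds have $\delta/2$-nets of total size at most $C\sum_j\operatorname{vol}(\mathcal M_j)\le Cn/N$. We may assume $N\ge1$. By a union bound, with probability at least $1-Cn\exp(-cN)$, every point of every manifold is covered using clear samples alone. We work on this event.

We show by downward induction that two statements hold at the start of stage $k$:

- no sample from a manifold of dimension above $k$ remains;
- all clear samples from the other manifolds remain.

Both are trivial for $k=d$. Assume them at stage $k$.

In the proof of Lemma 11, the $k+1$ witnesses with a common label $j$ now have $d_j\le k$. They have thickness at least $\sigma$ and lie within $9\varepsilon$ of a $d_j$-plane. If $d_j<k$, Lemma 10 would give $1\le9\varepsilon/\sigma$, which is false. Hence $d_j=k$. So Lemma 11, Theorem 6 and Lemma 12 apply at this stage to the $k$-dimensional manifolds.

Each such $\mathcal M_j$ is connected and all its points are covered. By (6), the class $\mathcal C_j(z)$ does not depend on $z$; call it $\mathcal C_j$. The arguments of Section B.3 show that $\mathcal C_j$ contains every firm simplex of type $j$, and that its support contains every remaining sample with label $j$. All other classes have empty support. This gives the stated classes and LAPD bounds, and all samples from $k$-dimensional manifolds are removed.

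A sample assigned to $\mathcal C_j$ lies within $C_1\eta$ of $\mathcal M_j$, so its clean point lies within $t$ of $\mathcal M_j$. It is therefore not a clear sample from a manifold of lower dimension. This completes the induction. ∎
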